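# A Wiener criterion for the uniform estimation of monotone integrated functionals of elliptic semimartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical occupation measure of a scalar volatility process with continuous occupation time converges uniformly over bounded monotone functions. We ask for which partial orders on $\mathbb R^m$ this remains true. The latent process and its nonsingular diffusion matrix are Itô semimartingales with jump activity below two. The order is translation invariant, and its positive elements form an open set $\Theta$ accumulating at the origin. If the origin is regular for $\Theta$ in the sense of potential theory, any consistent spot estimator yields uniform convergence. If it is not, and the state has a conditional density given the data, no estimator converges uniformly. Independent sampling from a density shows no such dichotomy. In this setting, coordinatewise monotone functions and convex sets are Glivenko–Cantelli classes in every dimension, whereas epigraphs with a given Hölder modulus of order less than one form such a class exactly when $m\le3$. For $m=3$, the dimension of a two-asset covariance matrix, we prove logarithmic upper and minimax lower bounds on the error.

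*AMS subject classifications:* 60F17, 60G57, 60J45, 62G05.

*Keywords and phrases:* Glivenko–Cantelli, occupation measure, spot volatility, partial order, Lebesgue thorn.

## 1. Introduction

Many quantities estimated from high-frequency data are integrals against the occupation measure $\mathbb F$ of a latent process $V$, such as a spot covariance matrix. A spot estimator $\widehat V$ produces an empirical counterpart $\mathbb F_n$:

$$\mathbb Fg\equiv\int_0^1g(V_s)\,ds,\qquad \mathbb F_ng\equiv\int_0^1g(\widehat V_s)\,ds.\tag{1.1}$$

Li, Zhang and Liu [13] introduced random brackets to prove that $\mathbb F_ng\to\mathbb Fg$ uniformly over large classes of test functions. Their main discontinuous example is the class of bounded monotone functions of a scalar. Its brackets are built from the quantiles of $\mathbb F$, so the argument depends on the total order of the line.

A vector of volatilities can be ordered in many ways. *For which orders do the bounded monotone functions form a Glivenko–Cantelli class?* The question includes sets with Hölder boundaries, because their indicators are monotone for a suitable order. Under independent sampling from a density, every order considered here gives a Glivenko–Cantelli class. A multivariate occupation measure, however, is typically singular, and the supremum over the class may select a boundary that follows the realized path.

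We answer the question for elliptic Itô semimartingales (Assumption 3) and for orders $x\prec y\iff y-x\in\Theta$, where $\Theta$ is open and accumulates at zero. Theorem 1 shows that uniform convergence holds if Brownian motion started at zero enters $\Theta$ immediately, which is the property decided by Wiener's test. Otherwise $\mathbb F$ is carried by countably many antichains. In that case, provided that $V_t$ has a conditional density given the data, the error of *every* estimator is at least a positive random variable that does not depend on the sample size.

Theorem 2 is a quantitative version. For epigraphs of functions with modulus $Lu^\alpha$, $0<\alpha<1$, our results are as follows. Here $d_n$ is the average error of $\widehat V$, and $M$ and $\gamma$ are positive constants depending on the path of $V$.

| Dimension | Example of $V$ | Uniform error |
|---|---|---|
| $m=2$ | price variance and noise variance of one asset | at most $Md_n^{\gamma}$ |
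| $m=3$ | covariance matrix of two assets | at most $M(\log(2/d_n))^{-\gamma}$, with a logarithmic minimax lower bound |
| $m\ge4$ | covariance matrix of three or more assets | does not vanish for any estimator |

The paper is related to two lines of work. The first concerns volatility occupation measures. Uniform convergence is known over half-lines [12], over scalar monotone functions and several classes of continuous functions ([13], and [5] for pure-jump prices), and over quadrants [6]. Those consistency theorems assume less about the dynamics of $V$ than we do. Their discontinuous classes are either one-dimensional or have finitely many parameters, and the conditions they give are sufficient ones. We treat nonparametric multivariate boundaries and obtain a criterion that is also necessary. For the corresponding classes under independent sampling, see [7] and [16].

The second line concerns the geometry of paths and singular measures. Thorns avoided by Brownian motion are studied in [1], and local times on Hölder curves in [3]. Closest to our negative result, Barański, Gutman and Śpiewak [2] show that almost every projection onto a subspace of dimension strictly above the upper box dimension of a measure's support has a pointwise Hölder inverse on a set of full measure. For Brownian motion this applies when $\alpha<1-2/(m-1)$, so it does not reach the critical dimension $m=3$ or the critical moduli for $m\geq4$. Our main task is the opposite direction, which requires excluding all path-dependent antichains at once. To our knowledge the resulting criterion is new even for Brownian motion.

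We borrow several tools. The reduction to neighborhoods of boundaries is from [16] and [4]. Lemma 1 adapts Levi's parametrix method [8]. The proof of Theorem 2 combines the second moment method for capacities [14] with a counting argument of the kind used for mean porous sets [11].

Section 2 gives the general theory, Section 3 the applications, and Section 4 concludes. Section 5 contains the proofs.

*Notation.* We write $\|P-P'\|_{\mathcal G}\equiv\sup_{g\in\mathcal G}|Pg-P'g|$ and identify sets with their indicators. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Lebesgue measure of a set of times. Convergence in outer probability is written $\xrightarrow{\mathbb P^*}$, and $B$ is a standard Brownian motion in $\mathbb R^m$ started at zero.

## 2. A Wiener criterion for integrated functionals

Section 2.1 reduces the problem to the mass of antichains. Section 2.2 states the criterion, and Section 2.3 quantifies it.

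### 2.1. Ordered state spaces

Let $V$ be a càdlàg adapted $\mathbb R^m$-valued process on a space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. We call $\Theta\subset\mathbb R^m$ an *order set* if

$$\Theta\text{ is open},\qquad\Theta+\Theta\subseteq\Theta,\qquad0\in\overline\Theta\setminus\Theta.$$

Let $\mathcal G_\Theta$ be the class of Borel functions $g:\mathbb R^m\to[0,1]$ such that $g(x)\le g(y)$ whenever $y-x\in\Theta$.

**Example 1 (Cones).** For $\Theta=(0,\infty)^m$, the class contains all coordinatewise nondecreasing Borel functions with values in $[0,1]$. The cone of positive definite matrices gives the risk measures that increase in the Loewner order. □

**Example 2 (Epigraphs).** Let $m\ge2$, and let $\psi$ be continuous, concave and strictly increasing on $[0,\infty)$, with $\psi(0)=0$. Since $\psi$ is subadditive,

$$\Theta_\psi\equiv\{(x,y)\in\mathbb R^{m-1}\times\mathbb R:y>\psi(|x|)\}$$

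is an order set. Its monotone functions include the class $\mathcal E_\psi$ of sets $\{y\ge h(x)\}$ with $|h(x)-h(x')|\le\psi(|x-x'|)$. □

For $\varepsilon\ge0$, put $\Theta^\varepsilon\equiv\{x:\operatorname{dist}(x,\Theta^c)>\varepsilon\}$. A set $A$ is an *$\varepsilon$-antichain* if $(A-A)\cap\Theta^\varepsilon=\emptyset$. When $\varepsilon=0$ we simply say *antichain*. Define the *width*

$$w(\varepsilon)\equiv\sup\{\mathbb F(A):A\text{ is a closed }\varepsilon\text{-antichain}\}.$$

In Example 2, every antichain $A$ lies on the graph of $h(x)=\inf_{(x',y')\in A}(y'+\psi(|x-x'|))$. Thus $w(0)$ is the supremum of the time that $V$ spends on a graph with modulus $\psi$.

The data form a random vector $\mathcal D_n$. An *estimator* is any family $T_n=(T_ng)_g$ of Borel functions of $\mathcal D_n$; it need not be linear in $g$. Our upper bounds use the first assumption below, and our impossibility results use the second.

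**Assumption 1.** $d_n\equiv\int_0^1(|\widehat V_s-V_s|\wedge1)\,ds\xrightarrow{\mathbb P}0$.

**Assumption 2.** For each $n$, almost surely, the conditional law of $V_t$ given $\mathcal D_n$ is absolutely continuous for almost every $t\in[0,1]$.

Assumption 1 follows from consistency of $\widehat V_t$ at almost every $t$. It therefore covers the truncated and pre-averaged estimators of [13], under the conditions given there.

Assumption 2 says that $V$ is latent. By Bayes' formula, it holds if $V_t$ has a density and the conditional law of $\mathcal D_n$ given $V$ is dominated by a fixed $\sigma$-finite measure. The first requirement follows from Assumption 3 below. The second holds for rounded prices, and for returns containing a component that is nondegenerate Gaussian conditionally on $V$ and on the other components. In particular, imperfect leverage is allowed.

**Proposition 1.** *Let $\Theta$ be an order set.*

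*(a) Each $w(\varepsilon)$ is a random variable, and $w(\varepsilon)\downarrow w(0)$ as $\varepsilon\downarrow0$.*

*(b) For $0<\varepsilon\le1$, we have $\|\mathbb F_n-\mathbb F\|_{\mathcal G_\Theta}\le w(2\varepsilon)+d_n/\varepsilon$.*

*(c) Under Assumption 2, every estimator satisfies $\|T_n-\mathbb F\|_{\mathcal G_\Theta}\ge w(0)/4$ almost surely. If $\Theta=\Theta_\psi$, this also holds for the smaller class $\mathcal E_\psi$.*

Under Assumptions 1 and 2, uniform estimation is thus possible exactly when $w(0)=0$ almost surely. For $m=1$, antichains are single points, and this is the continuity condition on the occupation time used in [13]. The difficulty is to decide when it holds for $m\ge2$.

### 2.2. The criterion

Consider processes of the form

$$\begin{aligned}V_t&=V_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\delta(s,z)\,\tilde\mu(ds,dz),\\ a_t\equiv\sigma_t\sigma_t^\top&=a_0+\int_0^t\tilde b_s\,ds+\int_0^t\tilde\sigma_s\,dW_s+\int_0^t\!\!\int\tilde\delta(s,z)\,\tilde\mu(ds,dz).\end{aligned}\tag{2.1}$$

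Here $W$ is a multivariate Brownian motion, $\mu$ is a Poisson random measure with compensator $ds\otimes\lambda(dz)$, and $\tilde\mu$ is its compensated version. Call such a process *bounded elliptic* if:

- the processes $b$, $\tilde b$ and $\tilde\sigma$ are bounded;
- the eigenvalues of $a_t$ lie in a fixed interval $[\Lambda^{-1},\Lambda]$;
- $|\delta(t,z)|+|\tilde\delta(t,z)|\le\Gamma(z)$ for a bounded deterministic $\Gamma$ with $\int\Gamma^r\,d\lambda<\infty$ for some $r\in(0,2)$.

**Assumption 3.** For each $\varepsilon>0$, the process $V$ coincides on $[0,1]$ with a bounded elliptic process outside an event of probability at most $\varepsilon$.

By the usual localization ([10], Section 4.4.1), it suffices that $a_t$ and $a_{t-}$ be invertible and that the other bounds hold locally. No Markov property is required, and jumps may have infinite variation. Ellipticity does require $m$ Brownian sources of risk, as in a Wishart model. For the covariance matrix of $d$ assets, $m=d(d+1)/2$.

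By Blumenthal's law, the event $\inf\{t>0:B_t\in\Theta\}=0$ has probability one or zero. We call $\Theta$ *regular* in the first case and *thin* in the second. For $m\ge3$, Wiener's test ([9], [15]) expresses regularity through Newtonian capacity:

$$\sum_{j\ge1}2^{j(m-2)}\operatorname{cap}\big(\Theta\cap\{2^{-j-1}<|x|\le2^{-j}\}\big)=\infty.$$

**Theorem 1.** *Suppose that Assumption 3 holds, and let $\Theta$ be an order set.*

*(a) If $\Theta$ is regular, then $w(0)=0$ almost surely. Under Assumption 1,*

$$\|\mathbb F_n-\mathbb F\|_{\mathcal G_\Theta}\xrightarrow{\mathbb P^*}0.$$

*(b) If $\Theta$ is thin, then almost surely $\mathbb F$ is carried by countably many compact antichains. Under Assumption 2, for every $n$ and every estimator,*

$$\|T_n-\mathbb F\|_{\mathcal G_\Theta}\ge w(0)/4>0\quad\text{almost surely}.$$

The criterion does not involve the coefficients of $V$. In case (b), no choice of random brackets can satisfy the two conditions of Theorem 1 in [13].

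For comparison, consider independent sampling from a density. By Steinhaus's theorem, $A-A$ contains a neighborhood of zero whenever $A$ has positive Lebesgue measure. Closed antichains are therefore Lebesgue null. The arguments for Proposition 1(a) and (b), applied to a Skorokhod representation, then show that every $\mathcal G_\Theta$ is Glivenko–Cantelli. So the classical problem only needs zero to be in the closure of $\Theta$, while the occupation problem needs it to be in the *fine* closure.

### 2.3. A quantitative version

A positive sequence $(\rho_k)_{k\ge0}$ is a *ladder* for $\Theta$ if $\rho_{k+1}\le\rho_k/2$ and

$$\inf_k\mathbb P\big(B_t\in\Theta^{\rho_{k+1}}\text{ for some }t\le\rho_k^2\big)>0.\tag{2.2}$$

Every regular order set has a ladder, because $\Theta^\varepsilon\uparrow\Theta$ as $\varepsilon\downarrow0$.

**Theorem 2.** *Suppose that Assumption 3 holds and that $(\rho_k)$ is a ladder for the order set $\Theta$. Almost surely there are $M,\gamma\in(0,\infty)$ such that $w(\rho_k)\le Me^{-\gamma k}$ for all $k$.*

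Here and below, $M$ and $\gamma$ may depend on the class and on the path of $V$, but not on $n$ or $\widehat V$. Rates follow from Proposition 1(b), which gives

$$\|\mathbb F_n-\mathbb F\|_{\mathcal G_\Theta}\le w(2\sqrt{d_n})+\sqrt{d_n}.\tag{2.3}$$

## 3. Applications

### 3.1. Monotone functions and convex sets

The first application extends the monotone class of [13] to all dimensions, with a rate.

**Theorem 3.** *Suppose that Assumption 3 holds. Let $\mathcal G$ be either $\mathcal G_\Theta$, for an order set $\Theta$ that is a cone, or the class of convex Borel sets. Almost surely there are $M,\gamma\in(0,\infty)$ such that $\|\mathbb F_n-\mathbb F\|_{\mathcal G}\le Md_n^\gamma$ for all $n$.*

Lipschitz epigraphs are included, since $\Theta_\psi$ is a cone when $\psi$ is linear.

### 3.2. Sets with rough boundaries

When $\psi(u)/u\to\infty$ as $u\downarrow0$, the set $\Theta_\psi$ is a Lebesgue thorn, and Theorem 1 becomes an integral test.

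**Theorem 4.** *Suppose that Assumptions 1–3 hold. Let $\psi$ be as in Example 2, with $\psi(u)/u\to\infty$ as $u\downarrow0$, and put $\phi=\psi^{-1}$. Then $\|\mathbb F_n-\mathbb F\|_{\mathcal E_\psi}\xrightarrow{\mathbb P^*}0$ if $m=2$, or if*

$$\int_{0+}\frac{dy}{y\log(y/\phi(y))}=\infty\quad(m=3),\qquad\int_{0+}\Big(\frac{\phi(y)}y\Big)^{m-3}\frac{dy}y=\infty\quad(m\ge4).\tag{3.1}$$

*In all other cases, no sequence of estimators is uniformly consistent over $\mathcal E_\psi$.*

For example, let $m\ge4$ and $\psi(u)=u(\log(1/u))^\beta$ near zero, with $\beta>0$. Uniform estimation is possible exactly when $\beta\le1/(m-3)$. For Hölder moduli we can say more.

**Theorem 5.** *Suppose that Assumption 3 holds, and let $\psi(u)=Lu^\alpha$ with $L>0$ and $0<\alpha<1$. The following hold almost surely.*

*(a) If $m=2$, then $\|\mathbb F_n-\mathbb F\|_{\mathcal E_\psi}\le Md_n^\gamma$ for some $M,\gamma\in(0,\infty)$ and all $n$.*

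*(b) If $m=3$, then $\|\mathbb F_n-\mathbb F\|_{\mathcal E_\psi}\le M(\log(2/d_n))^{-\gamma}$ for some $M,\gamma\in(0,\infty)$ and all $n$.*

*(c) If $m\ge4$, then $w(0)>0$. Moreover, $w(0)\to1$ as $L\to\infty$.*

Part (c) bears on the nonparametric M-estimation problem mentioned in [13]. With three or more regressors, the last coordinate of $V$ is exactly a Hölder function of the others for an arbitrarily large share of the time, even if the coordinates are independent. With two regressors, every such exact fit holds for zero time.

### 3.3. A lower bound for two assets

The logarithm in Theorem 5(b) cannot be avoided by a better estimator. Identify a symmetric $2\times2$ matrix $c$ with $(c_{11},c_{12},c_{22})$, and put $e=(0,0,1)$. Let $\Phi$ be a smooth diffeomorphism of $\mathbb R^3$ onto the open unit ball that is the identity near zero. For $j=0,1$, consider the model

$$c^j_t=3I_2+\Phi(B_t)+\frac{2j}n\,e,\qquad X_t=\int_0^t(c_s^j)^{1/2}\,dW'_s,\qquad\mathcal D_n=(X_{i/n})_{1\le i\le n},$$

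where $W'$ is a planar Brownian motion independent of $B$. Both models satisfy Assumptions 2 and 3 with $V=c^j$. Let $\mathbb F^j$ be the occupation measure of $c^j$.

**Theorem 6.** *Let $\psi(u)=Lu^\alpha$ with $L>0$ and $0<\alpha<1$, and let $\beta>2\alpha/(1-\alpha)$. For any estimator $T_n$, in at least one of the two models,*

$$\|T_n-\mathbb F^j\|_{\mathcal E_\psi}\ge(\log n)^{-\beta}$$

*on an event of probability at least $1/2-o(1)$. The $o(1)$ term does not depend on $T_n$.*

In these models, local realized covariance over windows of about $\sqrt n$ returns has $d_n=O_p(n^{-1/4})$. Thus the path is estimable at a polynomial rate, while its occupation measure is estimable over $\mathcal E_\psi$ only at a logarithmic rate.

## 4. Conclusion

For a latent elliptic semimartingale, Wiener's test decides whether the monotone functions of an order set can be estimated uniformly. For Hölder epigraphs the threshold lies between dimensions three and four. We have not identified the optimal exponents in the rates, and the two logarithmic exponents for $m=3$ are not shown to match. Degenerate factor models and rough volatility fall under Proposition 1, but not under the criterion.

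## 5. Proofs

We write $K$ and $\kappa$ for finite positive constants that may change from line to line. Almost sure statements about the path of $V$ pass from bounded elliptic processes to those satisfying Assumption 3. When proving them, we therefore take $V$ to be bounded elliptic. Since $\Gamma$ is bounded, we may take $r\in[1,2)$, and we set $\eta\equiv1-r/2$.

### 5.1. Proof of Proposition 1

Since $\Theta^\varepsilon$ is open, the closure of an $\varepsilon$-antichain is an $\varepsilon$-antichain. Also, if $U+\Theta\subseteq U$, then $\partial U$ is an antichain. Indeed, if $x,y\in\partial U$ and $y-x\in\Theta$, there would be nearby points $x'\in U$ and $y'\notin U$ with $y'-x'\in\Theta$.

(a) Write $w_P$ for the width of a probability measure $P$. It is nondecreasing in $\varepsilon$, so it suffices to prove that $(P,\varepsilon)\mapsto w_P(\varepsilon)$ is upper semicontinuous.

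Let $P_j\to P$ weakly, let $\varepsilon_j\to\varepsilon$, and let $A_j$ be closed $\varepsilon_j$-antichains. By tightness, we may intersect the $A_j$ with a fixed compact ball at an arbitrarily small cost in mass. Along a subsequence, the nonempty $A_j$ then converge in the Hausdorff metric to a compact set $A$, which is an $\varepsilon$-antichain. The portmanteau theorem, applied to closed neighborhoods shrinking to $A$, gives $\limsup P_j(A_j)\le P(A)$ along that subsequence.

(b) Since $g=\int_0^11_{\{g>u\}}\,du$, it suffices to consider Borel sets $U$ with $U+\Theta\subseteq U$. Suppose that $|\widehat V_s-V_s|\le\varepsilon$ and that exactly one of the two points is in $U$. Then $V_s$ lies in the closed $\varepsilon$-neighborhood of $\partial U$, which is a $2\varepsilon$-antichain. The times with $|\widehat V_s-V_s|>\varepsilon$ have measure at most $d_n/\varepsilon$.

(c) Let $\mathcal U$ be the countable class of finite unions of sets $z+\overline\Theta$, $z\in\mathbb Q^m$. Since $\Theta$ is open, $\overline\Theta+\Theta\subseteq\Theta$, so $\mathcal U\subseteq\mathcal G_\Theta$. In Example 2 we also have $\mathcal U\subseteq\mathcal E_\psi$.

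For any set $A$, the open set $U=A+\Theta$ is the union of the sets $z+\overline\Theta$ over rational $z\in U$. This is because $U\cap(x-\Theta)$ is open and nonempty for each $x\in U$. Hence, for probability measures $P$ and $P'$,

$$|P(A+\Theta)-P'(A+\Theta)|\le\|P-P'\|_{\mathcal U}.\tag{5.1}$$

If $\theta_j\in\Theta$ tends to zero, the indicators of $U-\theta_j$ converge pointwise to that of $\overline U$. Applying (5.1) to $U$ and to $U-\theta_j$ gives

$$P(\partial U)-P'(\partial U)\le2\|P-P'\|_{\mathcal U}.\tag{5.2}$$

The set $\partial U$ is Lebesgue null by Steinhaus's theorem, and it contains $A$ if $A$ is an antichain.

Let $V'$ be a conditionally independent copy of $V$ given $\mathcal D_n$, with occupation measure $\mathbb F'$ and width $w'$. Given $(\mathcal D_n,V)$, Assumption 2 implies that $\mathbb F'$ almost surely does not charge a given Lebesgue null set. Apply (5.2) along a sequence of antichains whose masses approach $w(0)$. By symmetry, we obtain

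$$\|\mathbb F-\mathbb F'\|_{\mathcal U}\ge\max\{w(0),w'(0)\}/2\quad\text{almost surely}.$$

The events $\{\|T_n-\mathbb F\|_{\mathcal U}<w(0)/4\}$ and $\{\|T_n-\mathbb F'\|_{\mathcal U}<w'(0)/4\}$ are therefore almost surely disjoint. Given $\mathcal D_n$, they are independent and equally likely. So both have probability zero. □

### 5.2. Comparison with Brownian motion

We compare $V$ with Brownian motion at times not closely preceded by a large jump. For $s\le t$, let

$$Q(s,t)\equiv\{\mu\text{ has no atom }(u,z)\text{ with }s<u\le t\text{ and }\Gamma(z)^2>t-u\}.$$

For $s\le u\le t$, the definition gives

$$Q(s,u)\cap Q(u,t)\subseteq Q(s,t)\subseteq Q(u,t).\tag{5.3}$$

Since $\lambda(\Gamma^2>\tau)\le K\tau^{-r/2}$, we also have

$$\mathbb P(Q(s,t)^c\mid\mathcal F_s)\le K(t-s)^\eta.\tag{5.4}$$

Put $q_h(y)\equiv h^{-m/2}\exp\{-(1+|y|^2/h)^{1/2}\}$.

**Lemma 1.** *There are constants $K$, $\kappa$ and $h_0\in(0,1/2]$ with the following property. Let $S$ be a bounded stopping time and $0<h\le1$. Almost surely, the measure*

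$$\mathbb P\big(V_{S+h}-V_S\in dy,\ Q(S,S+h)\mid\mathcal F_S\big)$$

*has a density bounded above by $Kq_h$. If $h\le h_0$, this density is at least $\kappa h^{-m/2}$ on $\{|y|<\sqrt h\}$.*

**Proof.** After a shift, we take $S=0$ and $V_0=0$, with all expectations conditional on $\mathcal F_0$. Let $p_h^a$ be the $N(0,ha)$ density, where $a$ ranges over the convex set of symmetric matrices with eigenvalues in $[\Lambda^{-1},\Lambda]$. For $i+j\le2$ and $|v|\le\sqrt h$,

$$|\partial_y^i\partial_a^jp_h^a|+|\partial_y^iq_h|\le Kh^{-i/2}q_h,\qquad q_h(\cdot+v)\le Kq_h,\qquad q_s*q_t\le Kq_{s+t}.\tag{5.5}$$

The first two bounds follow by scaling. The third follows, for $s\le t$, from

$$\frac{|x|}{\sqrt s}+\frac{|y-x|}{\sqrt t}\ge\frac{|y|}{\sqrt{s+t}}+(1-2^{-1/2})\frac{|x|}{\sqrt s}.$$

Fix a smooth compactly supported $f\ge0$. Set $f_s=q_{h-s}*f$ for $s<h$, and $f_h=f$. For fixed $t\le h$, define $u(s,x,a)=(p^a_{t-s}*f_t)(x)$ for $s\le t$. This function has bounded derivatives and satisfies $\partial_su+\frac12\operatorname{tr}(a\,\partial_x^2u)=0$. Placing the spatial derivatives on whichever of $p^a_{t-s}$ and $q_{h-t}$ has the larger time index, we get from (5.5)

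$$|\partial_x^i\partial_a^ju(s,x+v,a)|\le K(h-s)^{-i/2}f_s(x),\qquad i+j\le2,\quad|v|\le\sqrt{h-s}.\tag{5.6}$$

Let $N_s$ indicate that $\mu$ has no atom $(s',z)$ with $0<s'\le s$ and $\Gamma(z)^2>h-s'$. Thus $N_h=1_{Q(0,h)}$. Apply Itô's formula to $N_su(s,V_s,a_s)$, and write $\tau=h-s$, $Z=(V,a)$ and $\Delta=(\delta,\tilde\delta)$. The terms in $\partial_su$ and $\partial_x^2u$ cancel. The remaining drift is $N_s$ times the sum of bounded multiples of $\partial_xu$, $\partial_au$, $\partial_x\partial_au$ and $\partial_a^2u$, and of

$$\int_{\Gamma^2\le\tau}\big(u(Z+\Delta)-u(Z)-\nabla u(Z)\cdot\Delta\big)\,d\lambda-\int_{\Gamma^2>\tau}\big(u(Z)+\nabla u(Z)\cdot\Delta\big)\,d\lambda.$$

By (5.6), the absolute value of the drift is at most

$$KN_sf_s(V_s)\Big(\tau^{-1/2}+\int_{\Gamma^2\le\tau}\frac{\Gamma^2}\tau\,d\lambda+\int_{\Gamma^2>\tau}\frac\Gamma{\sqrt\tau}\,d\lambda\Big)\le K\tau^{\eta-1}N_sf_s(V_s).$$

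Hence the bounded function $\varphi(t)=\mathbb E[N_tf_t(V_t)]$ satisfies

$$|\varphi(t)-(p_t^{a_0}*f_t)(0)|\le K\int_0^t(h-s)^{\eta-1}\varphi(s)\,ds.$$

Since $(p_t^{a_0}*f_t)(0)\le K\int fq_h$, Gronwall's inequality gives $\varphi\le K\int fq_h$. Taking $t=h$ then yields

$$\Big|\mathbb E[f(V_h)1_{Q(0,h)}]-\int fp_h^{a_0}\Big|\le Kh^\eta\int fq_h.$$

Both assertions follow by letting $f$ range over a countable dense family. □

Lemma 1 and (5.4), applied on $[t-h,t]$ with $h\downarrow0$, show that $V_t$ has a conditional density given $\mathcal F_s$ whenever $s<t$.

Now let $m\ge3$, and write $Gf(x)\equiv\int|x-y|^{2-m}f(y)\,dy$. The potential $G\nu$ of a measure is defined in the same way. For Borel $f\ge0$, integrating Lemma 1 over $h$ gives

$$\mathbb E\Big[\int_0^1f(V_{S+h}-V_S)1_{Q(S,S+h)}\,dh\,\Big|\,\mathcal F_S\Big]\le K\,Gf(0).\tag{5.7}$$

If $f$ vanishes outside $\{|y|<\rho\}$ and $2\rho^2\le h_0$, integration over $|y|^2<h<2|y|^2$ gives

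$$\mathbb E\Big[\int_0^{2\rho^2}f(V_{S+h}-V_S)1_{Q(S,S+h)}\,dh\,\Big|\,\mathcal F_S\Big]\ge\kappa\,Gf(0).\tag{5.8}$$

In both bounds $f$ may depend on an $\mathcal F_S$-measurable parameter. Let $\pi(A)$ be the probability that $B$ ever visits $A$.

**Lemma 2.** *Let $m\ge3$, and let $C$ be a compact subset of a bounded open set $O$. There is a bounded $f\ge0$, vanishing outside $O$, such that $Gf\le1$ everywhere, $Gf=1$ on $C$, and $\pi(C)\le Gf(0)\le\pi(O)$.*

**Proof.** Take a compact neighborhood $C'\subset O$ of $C$. Its equilibrium measure $\nu$ is carried by $C'$, and $G\nu(x)$ is the probability that Brownian motion from $x$ hits $C'$ at a positive time ([15], Chapter 3). Let $f$ be the convolution of $\nu$ with a radial mollifier of sufficiently small radius. Then $Gf=1$ on $C$, and $Gf\le G\nu$ by superharmonicity. Finally, $Gf(B_t)$ is a nonnegative supermartingale, so $\pi(C)\le Gf(0)$. □

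### 5.3. Proofs of Theorems 1 and 2

We may assume that $m\ge3$. Otherwise, append an independent planar Brownian motion to $V$ and replace $\Theta$ by $\Theta\times\mathbb R^2$. Regularity and ladders are unchanged, and a set is an $\varepsilon$-antichain exactly when its projection is one.

**Proof of Theorem 2.** The idea is to join two times when the corresponding values of $V$ are comparable. The times spent outside an antichain must touch every edge of this graph. We show that this removes a fixed share of time at a positive proportion of scales.

*Step 1: scales.* By (2.2) and Brownian scaling, there are $p>0$ and $R<\infty$ such that

$$\pi(\Theta^{\rho_{k+1}}\cap\{|x|<R\rho_k\})>p\quad\text{for all }k.$$

Reduce $h_0$ so that the bound in (5.4) is at most $1/2$ when $t-s\le h_0$. After dropping finitely many terms of the ladder, we have $16R^2\rho_0^2\le h_0$.

Fix an integer $\ell\ge2$, to be chosen in Step 3. Put $\varepsilon_k=\rho_{k\ell+1}$, and let $\tau_k$ be the integer power of two in $[8R^2\rho_{k\ell}^2,16R^2\rho_{k\ell}^2)$. Then

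$$\tau_{k+1}\le\tau_k/2,\qquad\tau_{k+1}\le K4^{-\ell}\varepsilon_k^2.\tag{5.9}$$

The *cells of level $k$* are the half-open dyadic subintervals of $[0,1)$ of length $\tau_k$. The cells of level $k+1$ inside such a cell are its *children*.

*Step 2: moment bounds.* Fix a cell $I$ of level $k$, and write $\tau=\tau_k$. Let $I^+=[t_1,t_1+\tau/2)$ be its right half, and let $\mathbb E_1$ and $\mathbb P_1$ denote conditioning on $\mathcal F_{t_1}$. Lemma 2 provides $f\geq0$ vanishing outside $\Theta^{\varepsilon_k}\cap\{|x|<R\rho_{k\ell}\}$, with $Gf\le1$ and $Gf(0)\ge p$. For $s<t$ in $I^+$, set

$$H(s,t)=H(t,s)=f(V_t-V_s)1_{Q(t_1,s)}1_{Q(s,t)},$$

and define $D(s)=\int_{I^+}H(s,t)\,dt$ and $Y=\int_{I^+}D(s)\,ds$. We claim that

$$\mathbb E_1Y\ge\kappa\tau,\qquad\mathbb E_1\int_{I^+}D(s)^2\,ds\le K\tau,\tag{5.10}$$

with constants that do not depend on $I$, $k$ or $\ell$.

The first bound follows from (5.8) at each $s\in[t_1,t_1+\tau/4)$, since $\mathbb P_1(Q(t_1,s))\ge1/2$.

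For the second, write $D=D_++D_-$ according to whether the integration variable is later or earlier than the argument. For $s<t<t'$, (5.3) gives

$$H(s,t)H(s,t')\le f(V_t-V_s)f(V_{t'}-V_s)1_{Q(s,t)}1_{Q(t,t')}.$$

Apply (5.7) at $t$ and then at $s$. Since $Gf\le1$, this gives $\mathbb E_1D_+(s)^2\le K$. For $s<s'<t$, we similarly have

$$H(s,t)H(s',t)\le f(V_t-V_s)f(V_t-V_{s'})1_{Q(s,s')}1_{Q(s',t)}.$$

Apply (5.7) at $s'$ and then at $s$. For each $s$, the expected integral over $(s',t)$ is at most

$$K\iint|y|^{2-m}|z|^{2-m}f(y+z)f(z)\,dy\,dz=K\int|z|^{2-m}f(z)\,Gf(z)\,dz\le K.$$

Integrating over $s$ completes the proof of (5.10).

*Step 3: good cells.* By (5.10) and the Cauchy–Schwarz inequality, $\mathbb E_1Y^2\le K\tau^2$. The Paley–Zygmund and Markov inequalities give positive constants $c_1,c_2,K_1$, independent of $I$, $k$ and $\ell$, such that the event

$$Y\ge c_1\tau,\qquad\int_{I^+}D^2\le K_1\tau\tag{5.11}$$

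has $\mathbb P_1$-probability at least $2c_2$. Put $c_3=\min\{c_1^2/(8K_1),1/2\}$.

Call a child in $I^+$ *rough* if the oscillation of $V$ on it exceeds $\varepsilon_k/4$. By Doob's inequality and (5.9), each child is rough with $\mathbb P_1$-probability at most $K4^{-\ell}$. Call $I$ *good* if (5.11) holds and its rough children have total length at most $c_3\tau$. By Markov's inequality, we can fix $\ell$ so large that

$$\mathbb P_1(I\text{ is good})\ge c_2\quad\text{for every cell }I.\tag{5.12}$$

Whether $I$ is good is known at its right endpoint.

*Step 4: antichains miss part of each good cell.* Fix $N\geq1$ and a sample path. Let $A$ be any closed $\rho_{N\ell}$-antichain, and put $E=\{t\in[0,1):V_t\in A\}$. Let $I$ be a good cell of level $k<N$. Let $J$ be the union of its children in $I^+$ that are rough or disjoint from $E$.

If $s,t\in I^+\setminus J$, then $V_t-V_s$ is within $\varepsilon_k/2$ of $A-A$. Since $\rho_{N\ell}\le\varepsilon_k/2$, it follows that $V_t-V_s\notin\Theta^{\varepsilon_k}$. Thus $H$ vanishes on $(I^+\setminus J)^2$, and

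$$c_1\tau\le Y\le2\int_JD\le2(K_1\tau|J|)^{1/2}.$$

Hence $|J|\ge2c_3\tau$. The children of $I$ that are disjoint from $E$ therefore have total length at least $c_3|I|$.

*Step 5: iteration.* Let $n_k(t)$ count the good cells of levels $k,\dots,N-1$ that contain $t$. Step 4 and backward induction on $k$ give

$$\int_{E\cap I}(1-c_3)^{-n_k(t)}\,dt\le|I|$$

for each cell $I$ of level $k$. Sum over the cells of level zero and use the Cauchy–Schwarz inequality. Since $n_0$ does not depend on $A$,

$$w(\rho_{N\ell})^2\le\int_0^1(1-c_3)^{n_0(t)}\,dt.$$

Fix $t$, and let $l(t)$ count the levels $k<N$ at which $t$ lies in the left half of its cell. The right halves of these cells are disjoint, and the finer ones come earlier in time. Successive conditioning in (5.12) gives

$$\mathbb E(1-c_3)^{n_0(t)}\le(1-c_2c_3)^{l(t)}.$$

The function $l(t)$ counts the zeros among $N$ distinct binary digits of $t$. Integrating over $t$, we obtain

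$$\mathbb E\,w(\rho_{N\ell})^2\le(1-c_2c_3/2)^N.$$

The theorem follows from the Borel–Cantelli lemma and the monotonicity of $w$. □

**Proof of Theorem 1.** Part (a) follows from Theorem 2 and Proposition 1(b).

For (b), put $O_\rho=(\Theta\cup-\Theta)\cap\{|x|<\rho\}$. Almost surely, $B$ avoids $\Theta\cup-\Theta$ during an initial time interval and stays away from zero afterwards. Thus $\pi(O_\rho)\to0$ as $\rho\downarrow0$.

Fix $s$, and let $8\rho^2\le h_0$. Take a compact $C\subset O_\rho$ and the function $f$ of Lemma 2. Define

$$S=\inf\{t\in[s,s+1/2]:Q(s,t)\text{ holds and }V_t-V_s\in C\}.$$

The times at which $Q(s,\cdot)$ fails form a union of intervals $[u,u+\Gamma(z)^2)$. The progressive set defining $S$ is therefore closed under decreasing limits. So $S$ is a stopping time, and the infimum is attained when it is finite.

Apply (5.8) at $S\wedge(s+1/2)$ to the function $f(V_S-V_s+\cdot)1_{\{S<\infty\}}$. Using (5.3), the identity $Gf=1$ on $C$, and then (5.7), we find

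$$\kappa\,\mathbb P(S<\infty)\le\mathbb E\int_s^{s+1}f(V_t-V_s)1_{Q(s,t)}\,dt\le K\pi(O_\rho).$$

Letting $C\uparrow O_\rho$ gives

$$\mathbb P\big(Q(s,t)\text{ and }V_t-V_s\in O_\rho\text{ for some }t\in[s,s+1/2]\big)\le K\pi(O_\rho).\tag{5.13}$$

Let $E_j$ be the set of $s\in[1/j,1]$ with the following two properties:

- $Q(s-1/j,s)$ holds;
- no $t\in(s,s+1/j]$ satisfies both $Q(s,t)$ and $V_t-V_s\in\Theta\cup-\Theta$.

These sets increase with $j$. By the projection theorem they are measurable for the completed product of $\mathbb P$ and Lebesgue measure. By (5.4), (5.13) and right continuity, each $s\in(0,1]$ almost surely belongs to some $E_j$. Fubini's theorem gives $|E_j|\uparrow1$ almost surely.

If $s<t$ belong to $E_j$ and $t-s\le1/j$, then $Q(s,t)$ holds by (5.3), so $V_t-V_s\notin\Theta\cup-\Theta$. Hence $V(E_j\cap I)$ is a bounded antichain for every interval $I$ of length $1/j$. Countably many closures of such sets carry $\mathbb F$. In particular $w(0)>0$, and Proposition 1(c) completes the proof. □

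### 5.4. Proofs for Section 3

**Proof of Theorem 3.** For a cone, $\rho_k=2^{-k}$ is a ladder by scaling. Theorem 2 gives $w(\varepsilon)\le M\varepsilon^\gamma$, and we apply (2.3).

For convex sets, take a finite $1/4$-net $(e_i)$ of the unit sphere, and put $\Theta_i=\{x:x\cdot e_i>|x|/2\}$. Given a convex set, let $A_i$ consist of its boundary points with an outer supporting unit normal within $1/4$ of $e_i$. These sets cover the boundary. For $x,y\in A_i$ we have $(y-x)\cdot e_i\le|y-x|/4$, so $A_i$ is an antichain for $\Theta_i$. The proof of Proposition 1(b) now bounds the uniform error by $\sum_iw_i(2\varepsilon)+d_n/\varepsilon$, where $w_i$ is the width for $\Theta_i$. Take $\varepsilon=\sqrt{d_n}$. □

**Proof of Theorem 4.** For $m=2$, the set $\Theta_\psi$ contains the positive vertical half-axis, which planar Brownian motion hits immediately.

For $m\ge3$ we use the classical thorn test ([9], Section 7.11; [15], Chapter 3). It states that, if $\phi$ is positive and continuous and $\phi(y)/y$ decreases to zero as $y\downarrow0$, then the origin is regular for $\{(x,y):y\ge0,\ |x|\le\phi(y)\}$ exactly when (3.1) holds. Concavity of $\psi$ gives the required monotonicity. The test is unchanged when $\phi$ is halved, so it also applies to the open thorn $\Theta_\psi$. Theorem 1 and Proposition 1(c) now give the result. □

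**Proof of Theorem 5.** (a) Let $\varepsilon<1$. If two points of an $\varepsilon$-antichain have first coordinates within $\varepsilon$, their second coordinates differ by at most $\varepsilon+L(2\varepsilon)^\alpha$. Their difference thus lies in a box $C=[-\varepsilon,\varepsilon]\times[-K\varepsilon^\alpha,K\varepsilon^\alpha]$. The integral of $q_h$ over any translate of $C$ is at most

$$K\min\{\varepsilon h^{-1/2},\varepsilon^{1+\alpha}h^{-1}\}\le K\varepsilon^{1+\alpha/2}h^{-3/4}.$$

Put $\tau=\varepsilon^{\alpha/3}$ and $\Sigma=\{t\in[\tau,1]:Q(t-\tau,t)\text{ holds}\}$. Let $Y$ be the area of the set of pairs $0\le s<t$ with $t\in\Sigma$ and $V_t-V_s\in C$. Lemma 1, applied at time $s\vee(t-\tau)$, gives $\mathbb EY\le K\varepsilon^{1+\alpha/2}\tau^{-3/4}$. By (5.4), $\mathbb E(1-|\Sigma|)\le K\tau^\eta$.

Partition the plane into vertical strips of width $\varepsilon$. The number $N$ of strips visited by $V$ satisfies $\mathbb EN\le K/\varepsilon$. The Cauchy–Schwarz inequality over these strips gives

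$$w(\varepsilon)\le1-|\Sigma|+(2NY)^{1/2}.$$

Hence $\mathbb Ew(\varepsilon)\le K(\varepsilon^{\alpha\eta/3}+\varepsilon^{\alpha/8})$. Apply the Borel–Cantelli lemma along $\varepsilon=2^{-k}$, and then (2.3).

(b) For small $\rho$, put $\rho'=\rho^{4/\alpha}$. The cylinder

$$C=\{(x,y):|x|\le\rho',\ \rho^3\le y\le\rho^2\}$$

lies in $\Theta_\psi^{\rho'}$, because $\rho^3-\rho'>L(2\rho')^\alpha$. Let $\nu$ be uniform on $C$, with unit mass per unit height. Then $G\nu(0)\ge\frac12\log(1/\rho)$. A ball of radius $u$ has mass at most $K\min\{u^3/\rho'^2,u,1\}$, so $\sup G\nu\le K\log(1/\rho')$.

The function $G\nu$ is bounded, harmonic off $C$, and vanishes at infinity. Optional stopping gives $\pi(C)\ge G\nu(0)/\sup G\nu\ge\kappa$. The probability that $B$ visits $C$ after time $\rho^2$ is at most $2\rho^2\,\mathbb E|B_{\rho^2}|^{-1}\le K\rho$.

Thus $\rho_k=\rho_0^{(4/\alpha)^k}$ is a ladder when $\rho_0$ is small. Theorem 2 yields $w(\varepsilon)\le M(\log(1/\varepsilon))^{-\gamma}$ for small $\varepsilon$, with new constants, and (2.3) applies.

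(c) The second integral in (3.1) converges, so $w(0)>0$ by Theorem 1(b). For the limit in $L$, let $\xi$ denote the first $m-1$ coordinates of $V$.

Fix $t_0\in(0,1)$. Let $\mathcal N$ consist of the points that, for all large $k$, lie within $2^{-2k/5}$ of $\{\xi_{i2^{-k}}:0\le i2^{-k}\le t_0\}$. This set is determined by $\mathcal F_{t_0}$, and it is Lebesgue null because $2(m-1)/5>1$. For each $t\le t_0$, Chebyshev's inequality and the Borel–Cantelli lemma give $\xi_t\in\mathcal N$ almost surely. For each $t>t_0$, the conditional density gives $\xi_t\notin\mathcal N$ almost surely. Consequently, the occupation measures of $\xi$ over the intervals $I_i=[i/j,(i+1)/j)$, $0\le i<j$, are almost surely mutually singular for every $j$.

Take $E_j$ from the proof of Theorem 1, for $L=1$, with $|E_j|$ close to one. Choose disjoint compact sets $C_i$ carrying nearly all of these occupation measures. Each set $V(E_j\cap I_i)\cap(C_i\times\mathbb R)$ is an antichain for every $L\ge1$. The $C_i$ are at positive distances from one another and the path is bounded, so the union is an antichain for all large $L$. Its closure has mass as close to one as desired. □

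**Proof of Theorem 6.** Choose $\alpha/(1-\alpha)<\beta_0<\beta_1$ with $\beta_0+\beta_1<\beta$.

*Step 1: avoiding a truncated thorn.* We use a potential carried by the axis, as in Lebesgue's original example. For a small fixed $y_0$ and $0<\varepsilon<y_0$, put

$$C_\varepsilon=\{(x,y):L|x|^\alpha\le|y|,\ \varepsilon\le|y|\le y_0\},\qquad\Psi(u)=\Big(\frac{\log(2y_0)}{\log u}\Big)^{\beta_0}.$$

Let $\nu$ be the measure on $\{ue:\varepsilon/2\le|u|\le2y_0\}$ with linear density

$$\tfrac12|u|\Psi'(|u|)=\frac{\beta_0\Psi(|u|)}{2\log(1/|u|)}.$$

Then $G\nu(0)=1-\Psi(\varepsilon/2)$. We show that $G\nu\ge1$ on $C_\varepsilon$ if $y_0$ is small enough.

By symmetry, take $z=(x,y)\in C_\varepsilon$ with $y>0$. For small $y_0$ we have $|x|\le y/2$. If $u\ge2y$, then

$$|z-ue|^2|z+ue|^2=u^4-2u^2(y^2-|x|^2)+|z|^4\le u^4.$$

So $|z-ue|^{-1}+|z+ue|^{-1}\ge2/u$, and the range $|u|\ge2y$ contributes at least $1-\Psi(2y)$ to $G\nu(z)$. The range $y/2\le u\le3y/2$ contributes at least

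$$(1-o(1))\frac{\beta_0\Psi(2y)}{2\log(1/y)}\int_{-y/2}^{y/2}\frac{dv}{(v^2+(y/L)^{2/\alpha})^{1/2}}=(1-o(1))\,\beta_0\frac{1-\alpha}\alpha\,\Psi(2y),$$

where $o(1)$ refers to $y\downarrow0$ and is uniform in $\varepsilon$. This exceeds $\Psi(2y)$ when $y_0$ is small, so $G\nu(z)\ge1$.

Since $G\nu(B_t)$ is a nonnegative supermartingale,

$$1-\pi(C_\varepsilon)\ge\Psi(\varepsilon/2).\tag{5.14}$$

*Step 2: separation of the occupation measures.* Set $\varepsilon=1/n$ and $p_n=\Psi(\varepsilon/2)$, which is of order $(\log n)^{-\beta_0}$. Divide $[0,1]$ into $N=\lceil(\log n)^{\beta_1}\rceil$ equal intervals. For each such interval $I$, let

$$E_I=\{s\in I:B_t-B_s\notin C_\varepsilon\text{ for all }t\in I\text{ with }t>s\}.$$

The variables $N|E_I|\in[0,1]$ are independent and have mean at least $p_n$, by (5.14). Each is therefore at least $p_n/2$ with probability at least $p_n/2$.

Now $Np_n\to\infty$, the path of $B$ is uniformly continuous, and $\Phi(B)=B$ up to a positive random time. With probability tending to one, there is thus an interval $I$ on which $\Phi(B)=B$, the oscillation of $B$ is at most $y_0$, and $|E_I|\ge p_n/(2N)$.

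For this interval, put $A=c^0(E_I)$ and $U=A+\varepsilon e+\Theta_\psi$. The set $A$ has diameter at most $y_0$, and $A-A$ misses the symmetric set $C_\varepsilon$. Hence $A\cap U=\emptyset$. On the other hand, $A+2\varepsilon e$ and $U+2\varepsilon e$ are both contained in $U$. By (5.1), with probability tending to one,

$$\|\mathbb F^1-\mathbb F^0\|_{\mathcal U}\ge\mathbb F^1(U)-\mathbb F^0(U)\ge|E_I|\ge2(\log n)^{-\beta}.\tag{5.15}$$

*Step 3: the models are indistinguishable.* Given $B$, the $n$ returns multiplied by $\sqrt n$ are independent centered Gaussian vectors. Their covariance matrices have eigenvalues at least one and differ by $O(1/n)$ between the models. The Kullback–Leibler divergence between the two joint laws $P_0$ and $P_1$ of $(B,\mathcal D_n)$ is therefore $O(1/n)$. By Pinsker's inequality, (5.15) and the triangle inequality,

$$\sum_{j=0}^1P_j\big(\|T_n-\mathbb F^j\|_{\mathcal U}\ge(\log n)^{-\beta}\big)\ge1-o(1),$$

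uniformly in $T_n$. Since $\mathcal U\subseteq\mathcal E_\psi$, the theorem follows. □
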